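\documentclass[12pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{defi*}{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Sparse Representation Classification in High Dimension Needs No Subspace Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Existing guarantees for the sparse representation classifier (SRC) require the classes to be far apart in angle. We show that in high dimension this is unnecessary. Under a latent subspace mixture model with bounded spectrum, where the ratio of sample size to dimension may diverge arbitrarily slowly, we find the limit of the $\ell 1$ representation. We then prove that any two classes with separated covariance matrices are classified consistently at some penalty, which validation finds. The classes may span the same space, and the result covers examples where variable selection, screening and $\ell 2$ representation all fail. With three classes one penalty may not suffice, but a tuning-free rule based on the whole $\ell 1$ path is consistent for any number of classes.
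\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Writing an observation as a sparse combination of other observations is a standard technique in face recognition, subspace clustering and vertex classification \cite{Wright,EV,Chen}. The sparse representation classifier (SRC) of Wright et al.\ \cite{Wright} computes this combination by $\ell 1$ minimization, without looking at the labels. It then predicts the class whose share of the combination is closest to the testing observation.

The usual explanation of its success is that $\ell 1$ minimization selects only the correct class. This has been proved for classes on or near subspaces that are independent, incoherent, or of low affinity \cite{EV,SC,SEC,WX,YV}. The explanation has been disputed: real training data can violate the recovery conditions \cite{WS}, and $\ell 2$ representations often do as well in experiments \cite{ZYF,Shi}. Shen, Chen, Dong and Priebe \cite{Shen} argued that the correct class only has to dominate the representation. They replaced $\ell 1$ minimization by screening, and proved consistency under a latent subspace mixture model of fixed dimension. Their theorem still has an angle condition: the subspace of each class must meet the span of the others only at the origin.

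Two questions remain. Does the correct class dominate when the classes overlap so much that both enter the representation? And does $\ell 1$ minimization achieve anything there that its cheaper substitutes do not? We answer both when the latent dimension $d$ diverges and the sample size $n$ satisfies $n/d\to\infty$. Our main result is that, for two classes with bounded spectra, \emph{the only condition SRC needs is that the normalized covariance matrices be separated}. Quadratic classifiers can also distinguish such classes, but they estimate the class covariances. Here the labels enter only through one scalar penalty and the final comparison of residuals.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:main} gives the limit of the representation, the two-class theorem, and a tuning-free rule for any number of classes. Section~\ref{sec:ex} contains two exactly solvable examples. The first separates $\ell 1$ minimization from screening and $\ell 2$ representation, and the second shows that the two-class theorem does not extend to three classes. Section~\ref{sec:pf} contains the proofs.

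\section{Preliminary}
\label{sec:pre}

\subsection*{Notations}
The training pairs $(x_1,y_1),\ldots,(x_n,y_n)$ and the testing pair $(x,y)$ are independent copies of $(X,Y)$, where $X$ is a unit vector in $\mathbb{R}^m$ and $Y\in[K]=\{1,\ldots,K\}$. Put $\cX=[x_1,\ldots,x_n]$. The columns of class $k$ form $\cX_k$, and the matching entries of $\beta\in\mathbb{R}^n$ form $\beta_k$. We write $\|\cdot\|$ for the Euclidean and operator norms. A sequence of classifiers $g_n$ is called consistent if $L(g_n)=P(g_n(X)\ne Y)\to0$.

\subsection*{Sparse Representation Classification by $\ell 1$}
Algorithm~\ref{alg1} is SRC in penalized form, whose solutions are traced by the homotopy method \cite{LARS}. If the minimizer is not unique, any measurable choice is allowed.

\begin{algorithm}[H]
\caption{SRC by $\ell 1$ Minimization and Magnitude Rule}
\label{alg1}
\begin{algorithmic}
\State \textbf{Input:} Labeled training data, a testing observation $x$, a penalty $\lambda>0$.
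\State \textbf{Representation:} Find $\hat\beta$ minimizing $\|x-\cX\beta\|^2+2\lambda\|\beta\|_1$.
\State \textbf{Output:} $g_n^{\lambda}(x)=\arg\min_{k}\|x-\cX_k\hat\beta_k\|$.
\end{algorithmic}
\end{algorithm}

SRC by screening \cite{Shen} instead regresses $x$ on the $s$ columns with the largest $|x^Tx_i|$, with default $s=\min\{n/\log n,m\}$. The $\ell 2$ representation \cite{ZYF} uses the penalty $\lambda\|\beta\|^2$.

\section{Main Results}
\label{sec:main}

\subsection{The Model}
We let the dimension grow in the model of \cite{Shen}, and drop the angle condition.

\begin{defi*}[High-Dimensional Latent Subspace Mixture Model]
Fix $K$, priors $\rho_k>0$ and a constant $C\ge1$. Given $Y=k$, let
\[
X=Z/\|Z\|,\qquad Z=d^{-1/2}W_kU,\qquad W_k\in\mathbb{R}^{m\times d}.
\]
The coordinates $u_j$ of $U$ are independent, with mean $0$, variance $1$ and $E\exp(u_j^2/C)\le2$. Their laws may depend on $j$, $k$ and $d$. The matrices $S_k=W_kW_k^T$ satisfy $\operatorname{tr}S_k=d$ and $\|S_k\|\le C$. All limits are taken as
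\[
d\to\infty,\qquad n/d\to\infty,\qquad \log n=o(d/\log d),
\]
with $m$ arbitrary. Put $\tau(A)=\operatorname{tr}(A)/d$. The classes are \emph{separated} if
\[
\liminf_{d\to\infty}\ \min_{j\neq k}\tau\big((S_j-S_k)^2\big)>0 .
\]
\end{defi*}

The trace condition only fixes a scale, since $X$ is normalized. (On the exponentially rare event $Z=0$, define $X$ arbitrarily.) The matrices $S_k$ may be singular, need not commute, and may all have the same range. Additive noise with independent sub-Gaussian coordinates can be included by enlarging $U$.

The bound on $\|S_k\|$ is a real restriction, as it excludes a dominant direction. Our results are also asymptotic, and we claim no rate. They therefore do not subsume the finite-sample selection theorems of \cite{SC,SEC,WX}.

\subsection{The Limit of the Sparse Representation}
Set $\nu=2\log(n/d)$ and $\kappa=\sqrt{\nu/d}$, and write the penalty as $\lambda=\gamma\kappa$. For $t\in[0,\infty)^K$ define $R=R(t)=(I+\sum_kt_kS_k)^{-1}$ and
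\begin{align*}
F_y(t)&=\tau(S_yR), & \Phi_y(t)&=F_y(t)+\gamma^2\|t\|_1,\\
G_{jk}(t)&=\tau(S_jRS_kR), & D_{yk}(t)&=\tau\big((I-t_kS_kR)S_y(I-t_kRS_k)\big).
\end{align*}
The function $F_y$ is convex, $F_y(0)=1$, and $\partial_kF_y=-G_{yk}$. Thus the minimizers of $\Phi_y$ satisfy $\|t\|_1\le\gamma^{-2}$, and are characterized by
\begin{equation}
\label{kkt}
G_{yk}(t)\le\gamma^2\ \text{ for all }k,\quad\text{with equality if }t_k>0 .
\end{equation}

\begin{thm}
\label{thm1}
Let $\gamma$ stay in a compact subset of $(0,\infty)$, condition on the testing label $y$, and let $t^*$ minimize $\Phi_y$. Put $\hat t_k=\kappa\|\hat\beta_k\|_1/\gamma$. Up to errors that tend to zero in probability:
\begin{enumerate}
\item the optimal value in Algorithm~\ref{alg1} is $\Phi_y(t^*)$;
\item $\Phi_y(\hat t)=\Phi_y(t^*)$ and $\|\hat t\|_1=\|t^*\|_1$;
\item $\cX_k\hat\beta_k=\hat t_kS_kR(\hat t)x$ in Euclidean norm, and $\|x-\cX_k\hat\beta_k\|^2=D_{yk}(\hat t)$.
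\end{enumerate}
The same holds if the dictionary is restricted to some of the classes, possibly excluding $y$, with the other coordinates of $t$ set to zero.
\end{thm}

Informally, the symmetric convex hull of class $k$ acts like an ellipsoid with shape $\kappa S_k^{1/2}$. The scale $\kappa$ is familiar from random polytopes \cite{Gluskin,LPRT}. Minimizing $\Phi_y$ is a Bayes $A$-optimal design problem, and the link between such problems and the group lasso is known \cite{SP}. Theorem~\ref{thm1} shows that the plain $\ell 1$ penalty, which is never told the groups, solves this problem, and it identifies the contribution of each class.

\subsection{Consistency for Two Classes}

\begin{thm}
\label{thm2}
Let $K=2$ and let the classes be separated. There are $c>0$ and a sequence $\gamma=\gamma_d\in[c,1/c]$ such that, at $\lambda=\gamma\kappa$,
\[
P\Big(\|x-\cX_y\hat\beta_y\|^2+c/2\le\|x-\cX_{3-y}\hat\beta_{3-y}\|^2\Big)\to1 .
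\]
In particular Algorithm~\ref{alg1} is consistent. It is also consistent if half of the sample forms the dictionary and $\lambda\in\{1/n,2/n,\ldots,1\}$ minimizes the error on the other half.
\end{thm}

A given penalty can favor one class whatever the true label is. Normalization prevents a class from being favored along the entire path, so each class is classified correctly at some penalty. The symmetry $G_{12}=G_{21}$ and a matrix monotonicity property show that the two classes are never both misclassified. By connectedness, some penalty serves both. The theorem concerns a common penalty $\lambda$; we do not prove it for a common bound on the residual norm.

\subsection{SRC via the Area Rule}
For $K\ge3$, Theorem~\ref{thm2} can be applied to each pair of classes. Predicting the class that wins all its comparisons is then consistent, but each pair needs its own penalty. Algorithm~\ref{alg2} avoids tuning by representing $x$ within each class and integrating over the path.

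\begin{algorithm}[H]
\caption{SRC by $\ell 1$ Minimization and Area Rule}
\label{alg2}
\begin{algorithmic}
\State \textbf{Input:} Labeled training data, a testing observation $x$.
\State \textbf{Representation:} For each class compute
\[
a_k=\int_0^1\min_\beta\big\{\|x-\cX_k\beta\|^2+\mu\|\beta\|_1^2\big\}\,\frac{d\mu}{\mu}\ \in[0,\infty].
\]
\State \textbf{Output:} $g_n^{area}(x)=\arg\min_k a_k$.
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm3}
Fix $\epsilon>0$. With probability tending to one, $a_y<\infty$ and
\[
a_k-a_y\ge\frac{\tau\big((S_y-S_k)^2\big)}{4C}-\epsilon\quad\text{for all }k .
\]
Hence Algorithm~\ref{alg2} is consistent for any fixed number of separated classes.
\end{thm}

The population version of $a_k-a_y$ is $\tau(S_y(\log S_y-\log S_k))$, the relative entropy \cite{Umegaki} between the unit-trace matrices $S_y/d$ and $S_k/d$. It is nonnegative because the traces are equal, that is, because the data are normalized.

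\section{Examples}
\label{sec:ex}
In both examples $m=d$, $U$ is Gaussian, and $W_k=S_k^{1/2}$ is invertible. Every class therefore spans the whole space.

\subsection{Variable Selection, Screening and $\ell 2$ Representation}
Take diagonal blocks of sizes $d/9$ and $8d/9$, and set
\[
S_1=\diag(3I,\tfrac34I),\qquad S_2=\diag(2I,\tfrac78I),\qquad(\rho_1,\rho_2)=(0.6,0.4).
\]
Then $\tau(S_1S_2)=5/4$ and $\tau(S_2^2)=9/8$. Theorem~\ref{thm2} applies. Its penalty has $\gamma^2<5/4$, because otherwise $t^*=0$ for class $2$ and the margin vanishes.

\begin{thm}
\label{thm4}
In this model the following hold with probability tending to one.
\begin{enumerate}
\item For each fixed $\gamma$ with $0<\gamma^2<5/4$, there is a testing class for which a fraction of $\|\hat\beta\|_1$ bounded away from zero lies on the wrong class.
\item If $y=2$ and $s\le n^{1/11}$, screening selects only observations of class $1$.
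\item For any sequence of penalties, the $\ell 2$ representation with the magnitude rule predicts class $1$.
\end{enumerate}
\end{thm}

So consistency here cannot be deduced from correct variable selection, even approximate. Part 2 covers the nearest neighbor in angle, whose bias resembles the one in \cite{HMN}, and covers the default screening size when $n\ge d^{11}$. Part 3 uses the unequal priors.

The proof of part 2 allows $s\le n^\alpha$ for any $\alpha<1-\tau(S_2^2)/\tau(S_1S_2)$. Other models bring $\alpha$ arbitrarily close to $1$. For instance, let $pS_1$ be a projection of rank $pd$ and $S_2=(1-\sqrt p)I+\sqrt pS_1$. The ratio of traces is then at most $2\sqrt p$.

\subsection{Three Classes}
Take three blocks of size $d/3$, and set
\[
S_1=\tfrac1{14}\diag(I,9I,32I),\quad S_2=\tfrac1{14}\diag(2I,9I,31I),\quad S_3=\tfrac1{14}\diag(2I,8I,32I).
\]

\begin{thm}
\label{thm5}
Fix $\gamma>0$ and let $y=3$. If $\gamma^2<\tau(S_1S_3)$, Algorithm~\ref{alg1} errs with probability tending to one. Otherwise all three fits $\cX_k\hat\beta_k$ tend to zero in probability.
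\end{thm}

Thus no $\gamma$ gives class $3$ a positive limiting margin, while Algorithm~\ref{alg2} is consistent on the same model.

\section{Proofs}
\label{sec:pf}
For random quantities, $o(1)$ means convergence to zero in probability, in norm for vectors and matrices. We use three standard facts.
\begin{itemize}
\item The Hanson--Wright inequality \cite{RV}: if $V$ has independent centered coordinates of bounded sub-Gaussian norm, then
\[
P(|V^TAV-EV^TAV|>w)\le2\exp\big(-c\min\{w^2/\|A\|_F^2,\,w/\|A\|\}\big).
\]
\item The unit sphere of $\mathbb{R}^j$ has a $1/4$-net of size at most $9^j$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net \cite[Ch.~4]{Vershynin}.
\item If $n_k/d\to\infty$, the $n_k$ latent vectors of class $k$ satisfy $n_k^{-1}\sum U_iU_i^T=I+o(1)$ \cite[Thm.~4.6.1]{Vershynin}.
\end{itemize}

Let $\Lambda_k(\theta)=\log E(e^{\theta^TU}\mid Y=k)$. Let $P_\theta$ be the law with density $e^{\theta^TU-\Lambda_k(\theta)}$ relative to that of $U$ in class $k$. If $\|\theta\|_\infty\to0$, Taylor expansion in each coordinate gives
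\begin{equation}
\label{tilt}
\Lambda_k(\theta)=(\tfrac12+o(1))\|\theta\|^2,\qquad E_\theta U=\theta+o(\|\theta\|).
\end{equation}
Under $P_\theta$ the coordinates remain independent, with variances $1+o(1)$ and bounded sub-Gaussian norms.

\subsection*{Theorem~\ref{thm1} Proof}
Let $\cZ=[Z_1,\ldots,Z_n]$ be the unnormalized data, and put
\[
\cL(b)=\|x-\cZ b\|^2+2\gamma\kappa\|b\|_1 .
\]
Hanson--Wright and $\log n=o(d)$ give $\max_i|\|Z_i\|-1|=o(1)$. Hence $\min\cL$ is within $o(1)$ of the optimal value in Algorithm~\ref{alg1}. The vector with entries $\hat b_i=\hat\beta_i/\|Z_i\|$ satisfies $\cL(\hat b)=\min\cL+o(1)$ and $\cZ_k\hat b_k=\cX_k\hat\beta_k$. Also $\kappa\|\hat b_k\|_1=\gamma\hat t_k+o(1)$, and comparison with $\beta=0$ shows that $\hat t$ and $\cZ\hat b$ are bounded.

Define
\[
r=R(t^*)x,\qquad\theta_k=\frac{\sqrt\nu}{\gamma}W_k^Tr,\qquad h_i=\frac{r^TZ_i}{\gamma\kappa}=\frac{\theta_{y_i}^TU_i}{\nu}.
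\]
Hanson--Wright gives $x^TAx=\tau(S_yA)+o(1)$ for deterministic $A$ of bounded norm. By a finite net in $t$, this holds uniformly over each of the Lipschitz families $A(t)$ used below, for $t$ in a bounded set. From \eqref{kkt} we obtain
\begin{equation}
\label{theta}
\|\theta_k\|^2\le(1+o(1))\nu,\quad\text{with equality if }t_k^*>0 .
\end{equation}
Since $x=r+\sum_kt_k^*S_kr$, we also have
\begin{equation}
\label{val}
F_y(t^*)=r^Tx+o(1)=\|r\|^2+\gamma^2\|t^*\|_1+o(1).
\end{equation}
Each coordinate of $W_k^TR(t^*)Z$ has sub-Gaussian norm $O(d^{-1/2})$. So with probability tending to one, $\|\theta_k\|_\infty=O(\sqrt{\nu\log d/d})=o(1)$.

We now condition on $x$ and the training labels. We restrict them to a set of probability tending to one on which these estimates hold with deterministic errors and $n_k\ge\rho_kn/2$. For $\sigma=\pm1$, \eqref{tilt} gives
\begin{equation}
\label{mean}
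\mu_{k,\sigma}:=E_{\sigma\theta_k}(\sigma Z)=(\kappa/\gamma)S_kr+o(\kappa).
\end{equation}
Three lemmas are needed.

\begin{lem}
\label{lem1}
$\min\cL\le\Phi_y(t^*)+o(1)$.
\end{lem}
\begin{proof}
Fix $\delta\in(0,1)$ and a class with $t^*_k>0$, and let $\theta=(1-\delta)\theta_k$. For $i$ in this class put
\[
w_i=e^{\theta^TU_i-\Lambda_k(\theta)}\,\mathbf 1\{\theta^TU_i-\Lambda_k(\theta)\le\nu/2\},\qquad b_i=\frac{\gamma t_k^*w_i}{\kappa n_k}.
\]
Then $0\le w_i\le n/d$. Under $P_\theta$ the exponent has mean $((1-\delta)^2/2+o(1))\nu$ and variance $O(\nu)$, so $Ew_i=1-o(1)$. The covariance of $U$ under $P_\theta$ is bounded, so $\|E_\theta[(U-E_\theta U)\mathbf 1_A]\|=O(1)$ for every event $A$. Therefore $E(w_iU_i)=\theta+o(\sqrt\nu)$, and $\cZ_kb_k$ has mean $(1-\delta)t^*_kS_kr+o(1)$. Its total variance is at most
\[
\frac{(\gamma t_k^*)^2}{\kappa^2n_k}\cdot\frac nd\cdot E_\theta\|Z\|^2=O(1/\nu).
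\]
The average of the $w_i$ has variance $O(1/d)$, so $\kappa\|b_k\|_1=\gamma t_k^*+o(1)$. Put $b_k=0$ when $t_k^*=0$. Then $\cL(b)=\|r\|^2+2\gamma^2\|t^*\|_1+O(\delta)+o(1)$. Apply \eqref{val} and let $\delta\to0$.
\end{proof}

The next lemma is a restricted isometry property. Columns that are highly correlated with $r$ are rare, so a larger number of them can be allowed. For $\delta\in(0,1)$ and a constant $c_0$, set
\[
s_0=\lfloor c_0d/\nu\rfloor,\qquad s_1=\lfloor c_0d/(\delta\nu)\rfloor .
\]
A \emph{pattern} consists of disjoint sets $I_0,I_1\subseteq[n]$ with $|I_0|\le s_0$ and $|I_1|\le s_1$, together with signs $\sigma_i$ for $i\in I_1$. It is \emph{admissible} if $\sigma_ih_i\ge1-\delta$ on $I_1$. Its matrix $\Xi$ has columns $Z_i$ for $i\in I_0$ and $\sigma_iZ_i-\mu_{y_i,\sigma_i}$ for $i\in I_1$. Let $\Pi$ project onto the orthogonal complement of $S_1r,\ldots,S_Kr$.

\begin{lem}
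\label{lem2}
There is $c_0>0$, independent of $\delta$, such that with probability tending to one every admissible pattern satisfies
\[
\tfrac12\|v\|\le\|\Pi\Xi v\|\le\|\Xi v\|\le2\|v\|\quad\text{for all }v .
\]
\end{lem}
\begin{proof}
Fix a pattern, and give $U_i$ the law $P_{\sigma_i\theta_{y_i}}$ for $i\in I_1$. For a unit vector $v$ we then have $\Xi v=BV$, where $V$ has independent centered sub-Gaussian coordinates of variance $1+o(1)$, and $BB^T=d^{-1}\sum_iv_i^2S_{y_i}$. This matrix has trace $1$ and norm at most $C/d$, and $I-\Pi$ has rank at most $K$. By Hanson--Wright, $\|\Xi v\|^2$ and $\|\Pi\Xi v\|^2$ are both within $1/4$ of $1$, except with probability $4e^{-c_1d}$, where $c_1>0$ depends only on $C$. By the net argument, the asserted inequalities fail with tilted probability at most $4\cdot9^{|I_0|+|I_1|}e^{-c_1d}$.

On the event $\sigma_ih_i\ge1-\delta$, \eqref{tilt} and \eqref{theta} bound the density of the original law of $U_i$ relative to the tilted law by
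\[
\exp\{-(1-\delta)\nu+(\tfrac12+o(1))\nu\}\le(d/n)e^{2\delta\nu}.
\]
So the probability that some pattern is admissible and fails is at most
\[
4e^{-c_1d}\sum_{j\le s_0}\frac{(9n)^j}{j!}\sum_{j\le s_1}\frac{(18de^{2\delta\nu})^j}{j!}
\le4e^{-c_1d}\Big(\frac{9en}{s_0}\Big)^{s_0}\Big(\frac{18e\,d\,e^{2\delta\nu}}{s_1}\Big)^{s_1}.
\]
The logarithm of this bound is $(-c_1+c_0/2+2c_0+o(1))d$. Take $c_0=c_1/3$.
\end{proof}

We use the block decomposition of \cite{CRT}. If the entries of $b$ are sorted by magnitude and cut into blocks of size $s$, the Euclidean norms of all blocks after the first sum to at most $\|b\|_1/\sqrt s$. Taking $s=s_0$ and $I_1=\emptyset$ in Lemma~\ref{lem2} gives, with probability tending to one,
\begin{equation}
\label{re}
\|b\|\le C'(\|\cZ b\|+\kappa\|b\|_1)\quad\text{for all }b\in\mathbb{R}^n,
\end{equation}
for a constant $C'$. In particular $\|\hat b\|=O(1)$. From now on let $\sigma_i$ be the sign of $\hat b_i$.

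\begin{lem}
\label{lem3}
We have $\cL(\hat b)=\Phi_y(t^*)+o(1)$, $\ x-\cZ\hat b=r+o(1)$, and $\kappa\sum_i|\hat b_i|\,|1-\sigma_ih_i|=o(1)$.
\end{lem}
\begin{proof}
Expanding the square gives
\begin{equation}
\label{gap}
\cL(\hat b)=(2r^Tx-\|r\|^2)+\|x-\cZ\hat b-r\|^2+2\gamma\kappa\sum_i|\hat b_i|(1-\sigma_ih_i).
\end{equation}
The first term is $\Phi_y(t^*)+o(1)$ by \eqref{val}. Chernoff's bound with parameters $\pm\theta_{y_i}$ gives $P(|h_i|>1+u)\le2(d/n)e^{-u\nu+o(\nu)}$, uniformly in $u\ge0$. Hence $\kappa^2E\sum_i(|h_i|-1-\eta)_+^2\to0$ for each $\eta>0$. By Cauchy--Schwarz,
\[
\kappa\sum_i|\hat b_i|(\sigma_ih_i-1)_+\le\eta\kappa\|\hat b\|_1+o(1)\|\hat b\|=O(\eta)+o(1).
\]
Since $\eta$ is arbitrary, the negative summands in \eqref{gap} contribute $o(1)$. Lemma~\ref{lem1} then forces the square and the positive summands to contribute $o(1)$ too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
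Fix $\delta\in(0,1)$. Split the support of $\hat b$ into $J_1=\{i:\sigma_ih_i\ge1-\delta\}$ and the remainder $J_0$. Lemma~\ref{lem3} gives $\kappa\|\hat b_{J_0}\|_1=o(1)$. Put $\xi_i=\sigma_iZ_i-\mu_{y_i,\sigma_i}$ on $J_1$, and $\xi_i=\sigma_iZ_i$ on $J_0$. By \eqref{mean},
\begin{equation}
\label{split}
\cZ_k\hat b_k=\hat t_kS_kr+\sum_{i:y_i=k}|\hat b_i|\xi_i+o(1).
\end{equation}
Lemma~\ref{lem3} also gives $\cZ\hat b=\sum_kt_k^*S_kr+o(1)$. Summing \eqref{split} over $k$ and projecting yields $\Pi\sum_i|\hat b_i|\xi_i=o(1)$.

Cut $\hat b_{J_1}$ into sorted blocks of size $s_1$, and $\hat b_{J_0}$ into sorted blocks of size $s_0$. Apart from the two leading blocks, the block norms sum to at most
\[
\|\hat b\|_1/\sqrt{s_1}+\|\hat b_{J_0}\|_1/\sqrt{s_0}=O(\sqrt\delta)+o(1).
\]
The two leading blocks together form an admissible pattern, and so does each other block. Apply the lower bound of Lemma~\ref{lem2} to the leading blocks and the upper bound to the rest. This shows that the leading blocks also have norm $O(\sqrt\delta)+o(1)$. Now restrict each block to class $k$ and use the upper bound again. The sum in \eqref{split} has norm $O(\sqrt\delta)+o(1)$. As $\delta$ is arbitrary, $\cZ_k\hat b_k=\hat t_kS_kr+o(1)$.

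It follows that $x=r+\sum_k\hat t_kS_kr+o(1)$, so $r=R(\hat t)x+o(1)$. With the uniform concentration of quadratic forms in $x$, this proves part 3. It also gives $F_y(\hat t)=r^Tx+o(1)=F_y(t^*)+o(1)$. Finally, $\cL(\hat b)=\|r\|^2+2\gamma^2\|\hat t\|_1+o(1)$, so Lemma~\ref{lem3} and \eqref{val} give parts 1 and 2. The argument never required class $y$ to be in the dictionary.
\end{proof}

\subsection*{Theorem~\ref{thm2} Proof}
Put $\Delta=S_1-S_2$. The margins of the two classes are $M_1=D_{12}-D_{11}$ and $M_2=D_{21}-D_{22}$.

\begin{lem}
\label{lem4}
$M_1$ is nondecreasing in $t_1$ and nonincreasing in $t_2$. Moreover, with $H=t_1S_1-t_2S_2$,
\[
t_1M_1+t_2M_2=\tau(HRHR)+\tau(H^2R).
\]
\end{lem}
\begin{proof}
Let $A=t_1S_1$ and $B=t_2S_2$. Since $I-BR=(I+A)R$ and $I-AR=(I+B)R$,
\[
D_{y2}-D_{y1}=\tau\big(S_yR[(I+A)^2-(I+B)^2]R\big).
\]
The bracket equals $H+(R^{-1}H+HR^{-1})/2$, which gives the identity.

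Expanding $D_{12}=\tau(S_1R(I+A)^2R)$ and $D_{11}=\tau(S_1(I-RA)(I-AR))$ gives
\[
M_1=\tau(S_1R(I+2A)R)+2t_1\tau(S_1RS_1)-1 .
\]
Let $Q_k=R^{1/2}S_kR^{1/2}$. Then $0\preceq t_kQ_k\preceq I$ and $R^{1/2}(I+2A)R^{1/2}=I+t_1Q_1-t_2Q_2$. Using $\partial_kR=-RS_kR$, we find
\begin{align*}
-\tfrac12\partial_2M_1&=\tau\big(Q_1(Q_2-t_2Q_2^2)\big)+t_1\tau(Q_1Q_2Q_1)+t_1\tau(S_1RS_2RS_1),\\
\tfrac12\partial_1M_1&=\tau(S_1R(I+B)RS_1)-t_1\tau(Q_1^3)+t_2\tau(Q_1Q_2Q_1).
\end{align*}
All terms in the first line are nonnegative. The second line is nonnegative because
\[
\tau(S_1R(I+B)RS_1)\ge\tau(S_1R^2S_1)\ge\tau(S_1RS_1R)=\tau(Q_1^2)\ge t_1\tau(Q_1^3).
\]
The second inequality here is $\operatorname{tr}(NN^T)\ge\operatorname{tr}(N^2)$ with $N=S_1R$.
\end{proof}

\begin{lem}
\label{lem5}
For every $C$ and $\delta>0$ there is $c>0$ with the following property, for all $m$ and $d$. If $S_1,S_2$ are as in the model and $\tau(\Delta^2)\ge\delta$, then some $\gamma\in[c,1/c]$ satisfies
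\[
\Phi_y(t)\le\min\Phi_y+c\ \Longrightarrow\ M_y(t)\ge c\qquad(y=1,2).
\]
\end{lem}
\begin{proof}
Suppose not, and take a counterexample for each $c=1/j$. The functions $F_y$, $G_{yk}$ and $M_y$ have derivatives of every order that are bounded on compact sets, uniformly along this sequence. Indeed, each trace involved has bounded factors, one of which has rank at most $d$. Pass to a subsequence along which the functions and their derivatives converge locally uniformly. Below, the same symbols denote the limits.

Convexity, \eqref{kkt} and the monotonicity of $M_1$ pass to the limit. We also have
\begin{equation}
\label{pos}
G_{12}=G_{21},\qquad G_{11}+G_{22}>2G_{12},\qquad t_1M_1+t_2M_2>0\ \text{ for }t\ne0 .
\end{equation}
The second statement follows from $\tau(\Delta R\Delta R)\ge\delta/(1+C\|t\|_1)^2$. If the third failed, Lemma~\ref{lem4} would give $\tau(H^2)\to0$. Since $H$ has rank at most $2d$, this forces $t_1-t_2=\tau(H)=0$. Then $H=t_1\Delta$, which contradicts $\tau(\Delta^2)\ge\delta$.

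\emph{Step 1: the minimizers are unique.} By symmetry take $y=1$. Before the limit, for a direction $v$ and $S_v=v_1S_1+v_2S_2$,
\[
\partial_vF_1=-\tau(S_1RS_vR),\qquad\partial_v^2F_1=2\tau(S_1RS_vRS_vR).
\]
Cauchy--Schwarz and $F_1\le1$ give $(\partial_vF_1)^2\le\partial_v^2F_1$, and this persists in the limit. Suppose two minimizers differ by $v\neq0$. Then $F_1$ is affine between them, hence constant, so $v_1+v_2=0$.

At a point $t$ of this segment we thus have $\tau(S_1R\Delta R\Delta R)\to0$. With $\|N\|_\tau^2=\tau(N^TN)$, this gives $\|\Delta RS_1\|_\tau\to0$. The matrix $R_1=(I+\|t\|_1S_1)^{-1}$ commutes with $S_1$ and equals $R-t_2R_1\Delta R$. Hence
\[
\Delta S_1=(I-t_2\Delta R_1)\,\Delta RS_1\,(I+\|t\|_1S_1),
\]
and $\|\Delta S_1\|_\tau\to0$. Fix $u>0$ and let $N=(I+uS_1)^{-1}=I-uS_1N$. Then $\tau(\Delta^2)=\tau(\Delta^2N)+o(1)$, and $\tau(\Delta N)=\tau(\Delta)+o(1)=o(1)$. Also
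\[
\Delta^2\preceq2S_1^2+2S_2^2\preceq2C(2S_1-\Delta),\qquad\tau(S_1N)\le1/u .
\]
So $\tau(\Delta^2)\le4C/u+o(1)$, a contradiction for large $u$.

Write $t^y(\gamma)$ for the unique minimizer of $\Phi_y$. Being unique and locally bounded, it is continuous in $\gamma$. Let $\gamma_0^2=\max_{j,k}G_{jk}(0)$. By \eqref{kkt}, both minimizers vanish exactly when $\gamma\ge\gamma_0$. Define the open sets
\[
\Gamma_y=\{\gamma\in(0,\gamma_0):M_y(t^y(\gamma))>0\}.
\]

\emph{Step 2: each $\Gamma_y$ is nonempty.} Since $F_1(0)=F_2(0)$ and $G_{12}=G_{21}$,
\[
\int_0^T(G_{11}-G_{12})(u,0)\,du=F_2(T,0)-F_1(T,0)\ge-1/T .
\]
Letting $T\to\infty$ shows that the integrand cannot be negative for all $u>0$. Choose $u>0$ where it is nonnegative, and put $\gamma^2=G_{11}(u,0)\ge(1+Cu)^{-2}$. Then $t^1(\gamma)=(u,0)$ by \eqref{kkt}, and $M_1(u,0)>0$ by \eqref{pos}. So $\gamma\in\Gamma_1$. The same argument applies to $\Gamma_2$.

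\emph{Step 3: $\Gamma_1\cup\Gamma_2=(0,\gamma_0)$.} Suppose $\gamma<\gamma_0$ lies in neither set, and write $p=t^1(\gamma)$ and $q=t^2(\gamma)$. By symmetry assume $p\ne0$. Since $M_1(p)\le0$, \eqref{pos} forces $p_2>0$. Then $G_{12}(p)=\gamma^2\ge G_{11}(p)$ by \eqref{kkt}, and so $G_{22}(p)>\gamma^2$ by \eqref{pos}. Because $G_{21}=G_{12}$, the gradient of $\Phi_2$ at $p$ is $(0,\gamma^2-G_{22}(p))$. Convexity gives
\[
0\ge\Phi_2(q)-\Phi_2(p)\ge(\gamma^2-G_{22}(p))(q_2-p_2),
\]
so $q_2\ge p_2>0$. In particular $q\ne0$, and the same reasoning with the classes exchanged gives $p_1\ge q_1$. By monotonicity, $M_1(q)\le M_1(p)\le0$. But $M_2(q)\le0$ too, which contradicts \eqref{pos}.

An interval is connected, so there is some $\gamma\in\Gamma_1\cap\Gamma_2$. For large $j$, the $j$th counterexample provides a class $y$ and a $1/j$-minimizer at this $\gamma$ with margin below $1/j$. These points are bounded. Along a subsequence, $y$ is constant and the points converge to $t^y(\gamma)$. Then $M_y(t^y(\gamma))\le0$, a contradiction.
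\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Choose $\gamma_d$ by Lemma~\ref{lem5}. By Theorem~\ref{thm1}, $\hat t$ minimizes $\Phi_y$ up to $o(1)$, and the difference of squared residuals is $M_y(\hat t)+o(1)\ge c-o(1)$. This proves the first claim, and the proof is unaffected if $\gamma_d$ changes by $o(1)$.

Apply this to the half sample. The grid spacing $1/n$ is $o(\kappa)$, so some grid point has error tending to zero. By Hoeffding's inequality and a union bound over the $n$ grid points, the selected penalty has expected error within $O(\sqrt{\log n/n})$ of the best one.
\end{proof}

\subsection*{Theorem~\ref{thm3} Proof}
\begin{proof}
Substitute $\mu=\kappa^2/T$, so that $a_k=\int_{\kappa^2}^\infty V_k(T)\,dT/T$, where
\[
V_k(T)=\min_\beta\big\{\|x-\cX_k\beta\|^2+\kappa^2\|\beta\|_1^2/T\big\}\in[0,1].
\]
Put $f_k(T)=\tau(S_y(I+TS_k)^{-1})$. Fix a large $N$ and consider three ranges of $T$.

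\emph{The range $1/N\le T\le N$.} Fix $T$ and $\eta>0$, and let $\gamma^2=-f_k'(T)+\eta$. Note that $\kappa^2\|\beta\|_1^2/T\ge2\gamma\kappa\|\beta\|_1-\gamma^2T$. Theorem~\ref{thm1} for the dictionary $\cX_k$, and convexity of $f_k$, give
\[
V_k(T)\ge\min_{t\ge0}\{f_k(t)+\gamma^2(t-T)\}-o(1)\ge f_k(T)-\eta T-o(1).
\]
For $k=y$, take instead $\gamma^2=-f_y'(T)\ge(1+CT)^{-2}$, so that $t^*=T$. Substituting the solution from Theorem~\ref{thm1} gives $V_y(T)\le f_y(T)+o(1)$. By bounded convergence, this range contributes to $a_k-a_y$ at least $\int_{1/N}^N(f_k-f_y)\,dT/T-o(1)$. The integral equals
\begin{equation}
\label{ent}
\tau\big(S_y[\log(S_y+I/N)-\log(S_k+I/N)]\big)+O(1/N).
\end{equation}
We bound it as in the usual proof of Klein's inequality. For $u,v\in[0,C]$, strong convexity of $z\log z$ on $(0,2C]$ gives
\[
u\log\frac{u+1/N}{v+1/N}\ge u-v+\frac{(u-v)^2}{4C}-\frac{\log(1+Nu)}{N}.
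\]
Apply this to each pair of eigenvalues of $S_y$ and $S_k$, weight by the squared inner product of their eigenvectors, and sum. The linear terms cancel because the traces are equal. Since $S_y$ has rank at most $d$, \eqref{ent} is at least $\tau((S_y-S_k)^2)/(4C)-O(\log N/N)$.

\emph{The range $T>N$.} Let $U_0$ be the latent vector of $x$. With probability tending to one, $\kappa\|U_0\|_\infty=o(1)$ and $\|U_0\|^2=(1+o(1))d$. Condition on such a $U_0$. Solve $E_\theta U=\kappa U_0/2$ coordinatewise in class $y$, which gives $\|\theta\|_\infty=o(1)$ and $\|\theta\|^2=(1/4+o(1))\nu$.

The weights $w_i=e^{\theta^TU_i-\Lambda_y(\theta)}$ satisfy $Ew_i^2=(n/d)^{1/2+o(1)}$ and $E(w_i^2\|U_i\|^2)=O(d)Ew_i^2$. By Chebyshev's inequality, the averages over class $y$ satisfy
\[
n_y^{-1}\sum w_i=1+o(1),\qquad n_y^{-1}\sum w_iU_i=\kappa U_0/2+z,\qquad z=o(1).
\]
Since $n_y^{-1}\sum U_iU_i^T=I+o(1)$, we can write $z=\sum v_iU_i$ with $\|v\|_1\le\sqrt{n_y}\|v\|\le2\|z\|$. After multiplying by $W_y$ and normalizing, we obtain $x=\cX_y\beta$ with $\|\beta\|_1\le3/\kappa$, with probability tending to one. Then $V_y(T)\le9/T$ for all $T$. So $a_y<\infty$, and this range contributes at least $-9/N$.

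\emph{The range $T<1/N$.} Let $\zeta(u)^2=\sum_i(|x^TZ_i|-u\kappa)_+^2$. Given $x$, each $x^TZ_i$ has sub-Gaussian norm $O(d^{-1/2})$. Hence $E\zeta(u)^2=O(n/d)e^{-c\nu u^2}=O(e^{-u})$ for all $u$ above a constant. On the event that \eqref{re} holds and all $\|Z_i\|\ge1/2$,
\[
1-V_k(T)\le\sup_b\Big\{2u\kappa\|b\|_1+2\zeta(u)\|b\|-\|\cZ b\|^2-\frac{\kappa^2\|b\|_1^2}{4T}\Big\}=O\big(Tu^2+\zeta(u)^2\big).
\]
Take $u=T^{-1/4}$. The integral of the right side against $dT/T$ over $(0,1/N)$ has expectation $O(N^{-1/2})$. Since $V_y\le1$, Markov's inequality shows that this range contributes at least $-N^{-1/4}$, except with probability $O(N^{-1/4})+o(1)$.

Add the three contributions, let $d\to\infty$, and then let $N\to\infty$.
\end{proof}

\subsection*{Theorem~\ref{thm4} Proof}
\begin{proof}
\emph{Part 1.} The functions $\Phi_y$ do not depend on $d$. Their minimizers are nonzero, because $G_{12}(0)=5/4>\gamma^2$. Suppose $\Phi_y$ has a minimizer supported on class $y$, with $t_y=T$. Let $u>v$ be the eigenvalues of $S_y$. At this minimizer,
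\[
G_{y1}-G_{y2}=\frac19\Big(\frac{u}{(1+Tu)^2}-\frac{v}{(1+Tv)^2}\Big),
\]
which has the sign of $1-T^2uv$. Also $\gamma^2=G_{yy}$. This decreases in $T$, and equals $(u^{-1/2}+v^{-1/2})^{-2}$ at $T=(uv)^{-1/2}$. Thus \eqref{kkt} requires
\[
\gamma\ge1/\sqrt3>0.57\ \text{ if }y=1,\qquad\gamma\le\big(\sqrt{1/2}+\sqrt{8/7}\big)^{-1}<0.57\ \text{ if }y=2 .
\]
These are incompatible. So for one of the classes, every minimizer gives positive weight to the other class. The set of minimizers is compact, and Theorem~\ref{thm1} gives the claim.

\emph{Part 2.} Given $x$ from class $2$, the variables $\sqrt d\,x^TZ_i$ are independent centered Gaussians. Their variance is $5/4+o(1)$ in class $1$ and $9/8+o(1)$ in class $2$. The largest magnitude in class $2$ is $(1+o(1))\sqrt{(9/4)\log n}$, and $n^{1/10-o(1)}$ magnitudes in class $1$ exceed it. Normalization changes all of them by a uniform factor $1+o(1)$, which does not affect this count.

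\emph{Part 3.} The class fits are $\cX_k\cX_k^T(\cX\cX^T+\lambda I)^{-1}x$, and $(d/n)\cX_k\cX_k^T=\rho_kS_k+o(1)$. With $T=n/(d\lambda)$, they equal $B_kx+o(\min\{T,1\})$, where
\[
B_k=\rho_kS_k(I/T+\rho_1S_1+\rho_2S_2)^{-1}.
\]
These matrices are diagonal and $B_1+B_2\preceq I$. Since $\rho_1S_1-\rho_2S_2\succeq0.1I$, there is $c>0$ with
\[
(I-B_2)^2-(I-B_1)^2\succeq B_1-B_2\succeq c\min\{T,1\}I .
\]
So class $1$ has the smaller residual.
\end{proof}

\subsection*{Theorem~\ref{thm5} Proof}
\begin{proof}
Let $p_1,p_2,p_3$ be the block entries of $I+\sum_kt_kS_k$, and let $g_1,g_2,g_3$ be those of $S_3R^2$. Then
\[
G_{31}-G_{33}=(g_2-g_1)/42,\qquad G_{32}-G_{33}=(g_2-g_3)/42,
\]
and $(g_1^{-1/2},g_2^{-1/2},g_3^{-1/2})$ is proportional to $(4p_1,2p_2,p_3)$. The linear form $4p_1-4p_2+p_3$ takes the values $1,0,3,8$ at $I,14S_1,14S_2,14S_3$. Hence $2p_2<(4p_1+p_3)/2$ for every $t$, so $g_2>\min\{g_1,g_3\}$ and $G_{33}<\max\{G_{31},G_{32}\}$. By \eqref{kkt}, every minimizer of $\Phi_3$ has $t_3=0$, and therefore $D_{33}=1$.

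The largest of the numbers $G_{3k}(0)$ is $\tau(S_1S_3)$. If $\gamma^2$ is smaller than this, every minimizer has $t_k>0$ for some $k\ne3$. For that $k$ we have $D_{3k}<1$, because the diagonal entries of $t_kS_kR$ lie in $(0,1)$. The set of minimizers is compact and does not depend on $d$, so Theorem~\ref{thm1} shows that class $3$ is rejected. Otherwise $t^*=0$ is a minimizer, and Theorem~\ref{thm1} shows that all the fits vanish.
\end{proof}

\end{document}
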